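# Interval-Passing Algorithm for Matrices of Constant Column Weight: Sharp Recovery Guarantees From the Stopping Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Interval-Passing Algorithm (IPA) for exact reconstruction of non-negative sparse signals from noise-free measurements, and relate the smallest sparsity $h$ at which it fails to the stopping distance $s$ of the non-negative measurement matrix. For column weight $d\ge3$ and $s\ge3$, we show that an integer pair $(s,h)$ occurs if and only if $(s-2)/d+1\le h\le s$. We then consider $(d,r)$-regular matrices with fixed $d,r\ge3$ and girth at least $g$. As $s\to\infty$, the smallest possible ratio $h/s$ is $(d+r-2)/(dr)-\Theta(1/g)$, which is less than one half. Our upper bound on this ratio comes from matrices whose stopping distance is linear in the signal length. We also bound the failure probability on random supports in terms of the numbers of minimal stopping sets, and give a counterexample to a recovery condition whose validity had been left open.**

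***Index Terms*—Compressed sensing, girth, interval-passing algorithm, low-density parity-check codes, stopping distance, termatiko sets.**

## I. Introduction

Compressed sensing [1] asks for a sparse vector $\mathbf x\in\mathbb R^n$ given $m<n$ linear measurements $\mathbf y=A\mathbf x$. Linear programming solves this problem for suitable matrices [2], and message passing is a cheaper alternative when $A$ is sparse. For non-negative signals, Chandar *et al.* [3] analyzed a variant of the counter braids decoder [4] that exchanges lower and upper bounds on the entries of $\mathbf x$. They proved that it succeeds on graphs with expansion above one half. The method is now called the Interval-Passing Algorithm (IPA).

Krishnan *et al.* [5] and Ravanmehr *et al.* [6] connected the IPA with stopping sets, which govern erasure decoding of low-density parity-check (LDPC) codes [7]. The IPA fails whenever the support contains a stopping set, and it may fail on smaller supports. Two sufficient conditions for recovery inside a minimal stopping set were proposed in [6, Thms. 2 and 3]. The precise role of the stopping distance and of the number of stopping sets was left there for later work.

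Yakimenka and Rosnes [8], [9] characterized the failing supports as those that contain a *termatiko set*. The least size $h$ of such a set is the termatiko distance. They proved that $h\ge d$ for column weight $d$ and girth at least six. They also disproved [6, Thm. 2] and left the correctness of [6, Thm. 3] open. For most of the matrices tested in [8], the estimate of $h$ is about half the stopping distance $s$. Habib and Kliewer [10] designed matrices that avoid small termatiko sets. We know of no earlier general lower bound on $h$ in terms of $s$.

In this paper, we prove such bounds and construct matrices that match them. For column weight $d\ge3$ and $s\ge3$, Theorem 1 shows that the possible values of $h$ are exactly the integers with

$$\frac{s-2}{d}+1\le h\le s .$$

For $(d,r)$-regular matrices with $d,r\ge3$, Theorem 2 shows that the smallest ratio $h/s$ tends to

$$\kappa=\frac{d+r-2}{dr}=\frac12-\frac{(d-2)(r-2)}{2dr}\tag{1}$$

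when first $s$ and then the girth tend to infinity. At every fixed girth, it determines the limiting ratio to within $1/(dr)$. Thus the IPA always recovers a definite fraction of the stopping distance, with no assumption on expansion. The factor one half seen in experiments is not guaranteed, even with large girth and linear stopping distance.

Section II fixes notation. Section III describes the IPA and its failing sets. Section IV contains the bounds and constructions, Section V evaluates them, and Section VI concludes.

## II. Preliminaries

### A. Compressed Sensing

Throughout, $A=(a_{cv})$ is a non-negative $m\times n$ matrix without zero columns, $\mathbf x\in\mathbb R^n_{\ge0}$, and $\mathbf y=A\mathbf x$. The *weight* of a row or column is its number of nonzero entries. We write $\|\mathbf x\|_0=|\operatorname{supp}(\mathbf x)|$.

### B. LDPC Codes

The Tanner graph of $A$ has a variable node $v$ for each column, a measurement node $c$ for each row, and an edge $cv$ whenever $a_{cv}>0$. We identify a binary matrix with its Tanner graph. The set of neighbors of a node or set $Y$ is $\mathcal N(Y)$. The *girth* is the length of a shortest cycle. A matrix is $(d,r)$*-regular* if all columns have weight $d$ and all rows have weight $r$.

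**Definition 1** [7]: A nonempty set $Z$ of variable nodes is a *stopping set* if no measurement node has exactly one neighbor in $Z$. It is *minimal* if no proper subset is a stopping set. The *stopping distance* $s(A)$ is the least size of a stopping set.

We consider matrices that have a stopping set. On all other matrices, Lemma 2 below shows that the IPA never fails.

## III. Interval-Passing Algorithm

### A. Description of the Algorithm

We use the form given in [9]. Each variable node holds an interval $[\mu_v^{(l)},M_v^{(l)}]$, starting from $\mu_v^{(0)}=0$ and $M_v^{(0)}=\min_{c\in\mathcal N(v)}y_c/a_{cv}$. The updates are

$$\mu_v^{(l+1)}=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\frac{y_c-\sum_{u\ne v}a_{cu}M_u^{(l)}}{a_{cv}}\Big\},\qquad M_v^{(l+1)}=\min_{c\in\mathcal N(v)}\frac{y_c-\sum_{u\ne v}a_{cu}\mu_u^{(l)}}{a_{cv}}.$$

The IPA *recovers* $\mathbf x$ if $\mu^{(l)}=\mathbf x$ for some finite $l$. Otherwise it *fails*. We denote by $h(A)$ the least value of $\|\mathbf x\|_0$ at which it fails. This is the termatiko distance of [9].

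### B. Failing Sets

For a set $P$ of variable nodes, let

$$\Phi(P)=\{v:\ \text{every }c\in\mathcal N(v)\text{ has a neighbor in }P\setminus\{v\}\}.$$

**Definition 2:** Two sets of variable nodes, not necessarily disjoint, form a *blocking pair* $(T,S)$ if $T\neq\emptyset$, $T\subseteq\Phi(S)$ and $S\subseteq\Phi(T)$.

The next lemma restates [9, Thms. 1–3] in a symmetric form. We include a proof for completeness.

**Lemma 1:** *The IPA fails on $\mathbf x$ if and only if $T\subseteq\operatorname{supp}(\mathbf x)$ for some blocking pair $(T,S)$.*

*Proof:* Put $e^{(l)}=\mathbf x-\mu^{(l)}$, $f^{(l)}=M^{(l)}-\mathbf x$, and

$$F(\mathbf z)_v=\min_{c\in\mathcal N(v)}\sum_{u\ne v}a_{cu}z_u/a_{cv}.$$

Then $e^{(0)}=\mathbf x$, $f^{(0)}=F(\mathbf x)$, $e^{(l+1)}=\min\{\mathbf x,F(f^{(l)})\}$ entrywise, and $f^{(l+1)}=F(e^{(l)})$. All these vectors are non-negative. With $X=\operatorname{supp}(\mathbf x)$, the supports $T_l$ of $e^{(l)}$ and $S_l$ of $f^{(l)}$ therefore satisfy

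$$T_0=X,\quad S_0=\Phi(X),\quad T_{l+1}=X\cap\Phi(S_l),\quad S_{l+1}=\Phi(T_l).$$

Since $\Phi$ is monotone, both sequences are non-increasing and eventually constant. If the IPA fails, their limits form a blocking pair. Conversely, a blocking pair with $T\subseteq X$ satisfies $T\subseteq T_l$ and $S\subseteq S_l$ for all $l$, by induction. ∎

Hence $h(A)$ is the least size of $T$ in a blocking pair. A stopping set $Z$ gives the blocking pair $(Z,Z)$, so $h(A)\le s(A)$, as shown in [5], [6].

## IV. Analysis

We first reduce recovery to counting the neighbors of minimal stopping sets. The reduction is implicit in [3] and [9].

**Lemma 2:** *If $(T,S)$ is a blocking pair, then $T\cup S$ is a stopping set and $\mathcal N(T\cup S)=\mathcal N(T)$. Consequently, the IPA recovers $\mathbf x$ if every minimal stopping set has a neighbor $c$ with $y_c=0$.*

*Proof:* A measurement node adjacent to $v\in T$ has another neighbor in $S$, and one adjacent to $v\in S$ has another neighbor in $T$. This proves the first statement. If the IPA fails, take a blocking pair with $T\subseteq\operatorname{supp}(\mathbf x)$. Every minimal stopping set $Z\subseteq T\cup S$ then satisfies $\mathcal N(Z)\subseteq\mathcal N(T)\subseteq\operatorname{supp}(\mathbf y)$. ∎

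The condition in [6, Thm. 2] asks for a zero measurement only next to the one stopping set that contains the support. Lemma 2 repairs it by asking for one next to each minimal stopping set.

For $r\ge3$ and even $g\ge4$, define

$$\theta=\frac{r-2}{r-1}\,\min\Big\{1,\frac4{g-2}\Big\}.\tag{2}$$

**Lemma 3:** *Let $Z$ be a minimal stopping set of size $w$ whose nodes have degree at least $\delta$.*

1. *We have $|\mathcal N(Z)|\ge w+\delta-2$.*
2. *If all row weights are at most $r$ and the girth is at least $g$, then*
$$r\,|\mathcal N(Z)|\ge(\delta+r-2-\theta)\,w-(r-2).$$

*Proof:* 1) We use the usual peeling order. Note that $w\ge2$, and remove any one node from $Z$. No nonempty subset of the remainder is a stopping set. We can therefore order the remainder as $z_1,\dots,z_{w-1}$ and find nodes $c_i$ such that $z_i$ is the only neighbor of $c_i$ in $\{z_i,\dots,z_{w-1}\}$. The nodes $c_1,\dots,c_{w-2}$ are distinct, and none is adjacent to $z_{w-1}$. The node $z_{w-1}$ contributes at least $\delta$ further neighbors.

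2) Let $\deg_Z(c)$ be the number of neighbors of $c$ in $Z$. Form a multigraph $\Gamma$ on $Z$ whose edges are the measurement nodes with $\deg_Z(c)=2$. If its components are $B_1,\dots,B_\nu$, then $\Gamma$ has at least $w-\nu$ edges. Also,

$$r|\mathcal N(Z)|\ge\delta w+\sum_{c\in\mathcal N(Z)}\big(r-\deg_Z(c)\big),\tag{3}$$

and each term of the sum is non-negative. If $\nu=1$, the edges of $\Gamma$ contribute at least $(r-2)(w-1)$ to the sum, and the claim follows.

Suppose that $\nu\ge2$. By minimality, $Z\setminus B_i$ is not a stopping set, so some $c_i$ has exactly one neighbor in $Z\setminus B_i$. Let $j_i$ be the number of its neighbors in $B_i$. We have $j_i\ne0$ because $Z$ is a stopping set, and $j_i\neq1$ because no edge of $\Gamma$ leaves $B_i$. Thus $2\le j_i\le r-1$. It follows that the $c_i$ are distinct and are not edges of $\Gamma$. Now (3) gives

$$r|\mathcal N(Z)|\ge\delta w+(r-2)(w-\nu)+\sum_i(r-1-j_i)=(\delta+r-2)w-\sum_i(j_i-1).\tag{4}$$

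Two neighbors of $c_i$ at distance $\ell$ in $\Gamma$ give a cycle of length $2\ell+2$ in the Tanner graph, so $\ell\ge(g-2)/2$. A closed walk around a spanning tree of $B_i$ has length $2(|B_i|-1)$. The first visits to the $j_i$ neighbors of $c_i$ divide this walk into $j_i$ pieces, each of length at least $(g-2)/2$. Hence $j_i\le4|B_i|/(g-2)$, and trivially $j_i\le|B_i|$. Therefore

$$j_i-1\le\frac{r-2}{r-1}\,j_i\le\theta|B_i|.$$

Substituting this in (4) completes the proof. ∎

To show that these counts give the right guarantees, we build extremal configurations and complete them to regular matrices. Chen *et al.* [11, Sec. 3.1] placed a structured graph beside a random expander to control the minimum distance. Here the two parts must be joined, so that the result is exactly regular and both $s$ and $h$ are preserved.

**Lemma 4:** *Fix $d,r\ge3$ and an even $g\ge4$. There is a constant $C$ with the following property. Let $H$ be a Tanner graph of girth at least $g$ that has a stopping set. Suppose that it has $w$ variable nodes, all of degree $d$, and that its measurement degrees lie between $1$ and $r$. Then $H$ is contained in a $(d,r)$-regular Tanner graph $G$ with at most $Cw$ variable nodes and girth at least $g$, such that $s(G)=s(H)$ and $h(G)=h(H)$.*

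*Proof:* Taking $r$ disjoint copies of $H$ changes neither $s$ nor $h$, so we may assume that $r$ divides $w$. The measurement nodes of $H$ then lack $rq$ edges in total, for an integer $0\le q\le dw$.

The Appendix provides $\alpha>0$ and, for every large multiple $n_0$ of $r$, a $(d,r)$-regular graph $G_0$ with $n_0$ variable nodes and girth at least $g$ in which

$$|\mathcal N(Y)|\ge\tfrac35d|Y|\quad\text{for all sets $Y$ of at most }\alpha n_0\text{ variable nodes}.\tag{5}$$

Take $n_0$ to be a sufficiently large constant multiple of $w$. Then $\alpha n_0\ge drw$, and we can greedily choose $q$ measurement nodes of $G_0$ at pairwise distance at least $\max\{g,8\}$. Delete these nodes. This removes one edge from each of $rq$ distinct variable nodes. Join these variable nodes to the measurement nodes of $H$, one new edge each, so that all degrees are filled. Call the result $G$.

A cycle that uses a new edge contains a path, in the remaining part of $G_0$, between two distinct variable nodes that lost an edge. This path has length at least $g-2$, whether the two nodes were adjacent to the same deleted node or to different ones. The cycle also contains two new edges, so $G$ has girth at least $g$.

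We claim that for every nonempty set $Y$ of at most $\alpha n_0$ variable nodes of $G_0$, some undeleted measurement node of $G_0$ has exactly one neighbor in $Y$. By passing to a component, we may assume that $Y\cup\mathcal N(Y)$ induces a connected subgraph of $G_0$. By (5), the number of measurement nodes of $G_0$ with exactly one neighbor in $Y$ is at least

$$2|\mathcal N(Y)|-d|Y|\ge\tfrac35|Y|.$$

This number is also at least two, since it equals $d$ when $|Y|=1$. The claim follows if $\mathcal N(Y)$ contains at most one deleted node. Otherwise, each deleted node in $\mathcal N(Y)$ starts a path in the connected subgraph to another deleted node, and so has two nodes of $Y$ within distance three. These pairs are disjoint. Hence $\mathcal N(Y)$ contains at most $|Y|/2$ deleted nodes, and the claim follows again.

Undeleted measurement nodes of $G_0$ have no neighbors in $H$. By the claim, every stopping set of $G$ of size at most $drw$ lies in $H$. Variable nodes of $H$ have gained no edges, so $s(G)=s(H)$.

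Finally, let $(T,S)$ be a blocking pair of $G$ with $|T|\le w$. By Lemma 2, $T\cup S$ is a stopping set of size at most $r|\mathcal N(T)|\le drw$. It therefore lies in $H$, and $(T,S)$ is a blocking pair of $H$. Conversely, blocking pairs of $H$ are blocking pairs of $G$. Since $h(H)\le w$, we obtain $h(G)=h(H)$. ∎

Our first theorem lists all the values that $h$ can take for a given column weight and stopping distance.

**Theorem 1:**

1. *If all column weights of $A$ lie between $\delta$ and $d$, then the IPA recovers every $\mathbf x$ with $\|A\mathbf x\|_0<s(A)+\delta-2$. In particular, $h(A)\ge(s(A)+\delta-2)/d$.*
2. *Let $d\ge3$, $s\ge3$ and $h$ be integers. There is a matrix $A$ of constant column weight $d$ with $s(A)=s$ and $h(A)=h$ if and only if*
$$\frac{s-2}{d}+1\le h\le s.\tag{6}$$
*The matrix can be chosen binary and $(d,r)$-regular for any $r\ge ds$.*

*Proof:* Part 1 follows from Lemmas 2 and 3, because $\|A\mathbf x\|_0\le d\|\mathbf x\|_0$. Together with $h(A)\le s(A)$, it shows that (6) is necessary.

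For sufficiency, let $\Gamma$ be a connected simple graph with maximum degree at most $d$, whose minimum degree $e_0$ is attained at least twice. Define a Tanner graph $H(\Gamma)$ as follows. Its variable nodes are the vertices of $\Gamma$, and each edge of $\Gamma$ becomes a measurement node of degree two. Add measurement nodes $c_1,\dots,c_{d-e_0}$, and join each vertex of degree $e$ to $c_1,\dots,c_{d-e}$.

Every variable node now has degree $d$, and every measurement node has degree at least two. A stopping set that contains one end of an edge of $\Gamma$ must contain the other. Hence the only stopping set is the whole vertex set.

Let $\Gamma_1$ be a cycle of length $s$. If $s$ is even, add a chord that creates a triangle. For a blocking pair of $H(\Gamma_1)$, all $\Gamma_1$-neighbors of $T$ lie in $S$, and all $\Gamma_1$-neighbors of $S$ lie in $T$. Since $\Gamma_1$ is connected and not bipartite, $T$ contains every vertex. Thus both distances of $H(\Gamma_1)$ equal $s$.

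Let $\Gamma_2$ be the path $t_1,u_1,t_2,u_2,\dots,t_h,u_h$ with $d-2$ leaves attached to each of $t_2,\dots,t_h$. It has $d(h-1)+2$ vertices, and this is the stopping distance of $H(\Gamma_2)$. Put $T=\{t_1,\dots,t_h\}$, and let $S$ consist of the other vertices. Every edge of $\Gamma_2$ joins $T$ to $S$, and every $c_i$ is adjacent to both $t_1$ and $u_h$. So $(T,S)$ is a blocking pair. Part 1 then shows that the termatiko distance of $H(\Gamma_2)$ is exactly $h$.

In a disjoint union, each of the two distances is the minimum over the parts. By (6), the union of $H(\Gamma_1)$ and $H(\Gamma_2)$ has stopping distance $\min\{s,d(h-1)+2\}=s$ and termatiko distance $\min\{s,h\}=h$. Its row weights are at most $ds$, so Lemma 4 with $g=4$ gives the regular matrices. ∎

These examples use heavy rows and short cycles. The next theorem treats fixed row weight and prescribed girth, which is the usual setting for LDPC matrices.

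**Theorem 2:** *Fix $d,r\ge3$ and an even $g\ge4$. Let $\theta$ be as in (2), and let $L=\lceil g/4\rceil$.*

1. *Every matrix of column weight $d$, row weights at most $r$ and girth at least $g$ satisfies*
$$h(A)\ge\frac{(d+r-2-\theta)\,s(A)-(r-2)}{dr}.\tag{7}$$
2. *There are a constant $\beta>0$ and binary $(d,r)$-regular matrices of girth at least $g$ and arbitrarily large length $n$ such that $s(A)\ge\beta n$ and*
$$h(A)\le\frac{d+r-2}{dr+1/L}\,s(A).\tag{8}$$

*Proof:* 1) Take a blocking pair with $|T|=h(A)$ and a minimal stopping set $Z\subseteq T\cup S$. Lemma 2 gives $d\,h(A)\ge|\mathcal N(T)|\ge|\mathcal N(Z)|$. Now apply part 2 of Lemma 3 with $\delta=d$ and $w\ge s(A)$.

2) For a large integer $j$, put

$$q=j(d+r-2),\qquad\tau=Lq,\qquad w=j(Ldr+1),\qquad K=j\big(Ld(d-2)-1\big).$$

Direct calculation gives

$$d\tau-w=K>0,\qquad(d-2)w-q=rK,\qquad w-2\tau=j\big(L(d-2)(r-2)+1\big).\tag{9}$$

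In particular, $0<w-2\tau<(d-2)\tau$. We construct a Tanner graph $H$ whose variable nodes form two disjoint sets $T$ and $S$, with $|T|=\tau$ and $|S|=w-\tau$.

*Blocks and links.* Take $q$ disjoint paths, each with $2L$ variable nodes alternating between $S$ and $T$. The $i$th path starts at $u_i\in S$ and ends at $t_i\in T$. Attach the remaining $w-2\tau$ nodes of $S$ as leaves to nodes of $T$, at most $d-2$ to each. Call the resulting $q$ trees *blocks*, and replace each of their edges by a measurement node of degree two. For each $i$ modulo $q$, add a measurement node adjacent to $u_i$, $t_i$ and $u_{i+1}$, called the $i$th *link*.

All variable degrees are at most $d$ at this stage. A cycle either consists of one of the paths and its link, and has length $4L\ge g$, or it passes through all $q$ links. So for large $j$ there is no cycle shorter than $g$.

*Hubs.* So far there are $w-q$ measurement nodes of degree two and $q$ links. Each has exactly one neighbor in $T$, and together they have $w+q$ edges to $S$. By (9), the nodes of $T$ lack $d\tau-w=K$ edges, and those of $S$ lack

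$$d(w-\tau)-w-q=(r-1)K$$

edges. Add $K$ measurement nodes, called *hubs*, each with one edge to $T$ and $r-1$ edges to $S$, so that all variable degrees become $d$. We allow parallel edges for the moment and count them as cycles of length two.

*Girth.* We use a switching argument in the manner of Erdős and Sachs [12]. Choose the hub edges to maximize the girth $\ell$ and, subject to this, to minimize the number of cycles of length $\ell$. Suppose that $\ell<g$. A cycle of length $\ell$ passes through a hub $b$, and so contains an edge $ub$ with $u\in S$.

The degrees are bounded and $K\to\infty$. Hence, for large $j$, there is an edge $u'b'$ from $S$ to a hub with both ends at distance at least $g$ from $\{u,b\}$. Replace $ub$ and $u'b'$ by $ub'$ and $u'b$.

A new cycle that contains an old path from $\{u,b\}$ to $\{u',b'\}$ is longer than $g$. Any other new cycle consists of both new edges, a $u$–$b$ path and a $u'$–$b'$ path. These paths avoid the removed edges, so each has length at least $\ell-1$, and the cycle has length at least $2\ell$. The switch thus destroys a cycle of length $\ell$ and creates none of length at most $\ell$. This contradicts our choice, so $H$ has girth at least $g$. In particular, it has no parallel edges.

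*Distances.* Every measurement node of $H$ has a neighbor in $T$ and a neighbor in $S$. Hence $(T,S)$ is a blocking pair, and $T\cup S$ is a stopping set.

The measurement nodes of degree two force every stopping set to be a union of blocks. If a stopping set contained block $i+1$ but not block $i$, the $i$th link would have exactly one neighbor in it. It therefore contains all the blocks. Thus $s(H)=w$ and $h(H)\le\tau$, where

$$\frac\tau w=\frac{d+r-2}{dr+1/L}.$$

Lemma 4 completes $H$ to a regular matrix with the same two distances and with $w\le n\le Cw$. ∎

Let $\rho(d,r,g)$ be the limit, as $\sigma\to\infty$, of the infimum of $h(A)/s(A)$ over all $(d,r)$-regular matrices with girth at least $g$ and $s(A)\ge\sigma$. Rewriting (7) and (8) in terms of (1) gives the following.

**Corollary 1:** *For $d,r\ge3$ and even $g\ge4$,*

$$\kappa-\frac\theta{dr}\ \le\ \rho(d,r,g)\ \le\ \kappa-\frac{\kappa}{dr\lceil g/4\rceil+1}.\tag{10}$$

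*Hence $\rho(d,r,g)=\kappa-\Theta(1/g)$ for fixed $d$ and $r$. For fixed $d$ and $g$, we have $\rho(d,r,g)\to1/d$ as $r\to\infty$.*

**Example 1:** For $(d,r,g)=(3,6,8)$, the construction has $s(A)=37j$, and the IPA fails on every signal supported on a certain set $T$ of size $14j$. Yet such a signal is the only non-negative solution of its measurements.

To see this, note that each variable node outside the copy of $H$ containing $T$ has a neighbor with zero measurement. The difference of two non-negative solutions is therefore a null vector supported on that copy. The measurement nodes of degree two force it to equal some $\xi_i$ on the $T$-nodes of block $i$ and $-\xi_i$ on its $S$-nodes. The $i$th link then gives $\xi_{i+1}=0$, so the difference vanishes. Linear programming thus recovers these signals. The same argument applies to all the matrices built for Theorem 2.

Lemma 3 also shows how the number of stopping sets affects recovery of random signals.

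**Corollary 2:** *Let $A$ be as in part 1 of Theorem 2, and let $N_w$ be the number of its minimal stopping sets of size $w$. If each coordinate belongs to the support independently with probability $p$, then*

$$\Pr(\text{the IPA fails})\le\sum_wN_w\big(1-(1-p)^r\big)^{b(w)},$$

*where*

$$b(w)=\max\Big\{\frac{w+d-2}d,\ \frac{(d+r-2-\theta)w-(r-2)}{dr}\Big\}.$$

*Proof:* We use the following case of Finner's inequality [13]. Suppose that events $E_c$ are determined by subsets of a family of independent random variables, and that each variable lies in at most $d$ of the subsets. Then $\Pr(\bigcap_cE_c)\le\prod_c\Pr(E_c)^{1/d}$.

Apply this to the events $y_c>0$ for $c\in\mathcal N(Z)$, where $Z$ is a minimal stopping set. Each event has probability at most $1-(1-p)^r$, and $|\mathcal N(Z)|/d\ge b(|Z|)$ by Lemma 3. The result follows from Lemma 2 and the union bound. ∎

We end the section with the question raised in [9, Sec. III-D]. Theorem 3 of [6] concerns a signal supported on a proper subset of a minimal stopping set $V_S$, with no zero measurement next to $V_S$. It asserts recovery if there is a measurement node $c$ with two properties. First, the neighbors of $c$ are all nonzero and share no other measurement node. Second, their measurement nodes have no other nonzero neighbors.

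**Example 2:** Take variable nodes $z_1,\dots,z_5$, $u$, and $v_{ik}$ for $i\in\{1,2\}$ and $k\in\{3,4,5\}$. Using measurement nodes of degree two, join $v_{ik}$ to $z_i$ and to $z_k$, and join $u$ to $z_3$, $z_4$ and $z_5$. Add a measurement node $c$ adjacent to the six nodes $v_{ik}$. The twelve variable nodes have degree three and form a minimal stopping set $V_S$. Finally, add a variable node $u'$ with $\mathcal N(u')=\mathcal N(u)$.

Let $\mathbf x$ be the indicator of $u$ and the six $v_{ik}$. All the hypotheses above hold, but $(\{u\},\{u'\})$ is a blocking pair, so the IPA fails. Lemma 4 embeds the example in a $(3,6)$-regular matrix without adding neighbors to $c$. Thus [6, Thm. 3] is false, even for regular matrices.

## V. Numerical Results

Table I evaluates the two sides of (10), rounded outward, for three degree pairs of design rate one half.

**TABLE I.** Intervals containing $\rho(d,r,g)$

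| $(d,r)$ | $g=6$ | $g=12$ | $g\to\infty$ |
|---|---|---|---|
| $(3,6)$ | $[0.344,\ 0.379]$ | $[0.371,\ 0.382]$ | $7/18$ |
| $(4,8)$ | $[0.285,\ 0.308]$ | $[0.301,\ 0.310]$ | $5/16$ |
| $(6,12)$ | $[0.209,\ 0.221]$ | $[0.217,\ 0.222]$ | $2/9$ |

For example, every $(3,6)$-regular matrix with stopping distance $100$ has $h\ge35$ by (7), so the IPA recovers all non-negative signals with at most $34$ nonzero entries. The earlier bound $h\ge d$ of [9], which requires girth at least six, covers two nonzero entries. The table also shows that the guaranteed fraction falls well below one half as the column weight grows.

## VI. Conclusion and Discussion

For column weight $d\ge3$ and stopping distance $s\ge3$, we determined all possible values of the sparsity at which the IPA first fails. For $(d,r)$-regular matrices with $d,r\ge3$, we showed that the guaranteed fraction of a large stopping distance tends to $(d+r-2)/(dr)$ as the girth grows, and that the correction is of order $1/g$.

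When both the row weight and the girth are fixed, we have not found the exact value of $\rho(d,r,g)$. The two bounds in (10) differ by less than $1/(dr)$. Closing this gap and treating noisy measurements remain open.

## Appendix: Regular Expanders of Given Girth

We prove the existence of the graph $G_0$ used in Lemma 4. The argument is standard. Let $n$ be a multiple of $r$, and match the $dn$ variable sockets with the $dn$ measurement sockets uniformly at random.

Fix a set $Y$ of $t\le n/(2r)$ variable nodes and expose its $dt$ edges one at a time. Given the past, an edge reaches a previously reached measurement node with probability at most $rdt/(dn-dt)\le2rt/n$. If $|\mathcal N(Y)|<3dt/5$, then more than $2dt/5\ge6t/5$ edges do so. The probability that some set of size $t$ violates (5) is therefore at most

$$\Big(\frac{en}t\Big)^t2^{dt}\Big(\frac{2rt}n\Big)^{6t/5}=\Big(C_0\,(t/n)^{1/5}\Big)^t,\qquad C_0=e\,2^d(2r)^{6/5}.$$

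Choose $0<\alpha\le1/(2r)$ with $C_0\alpha^{1/5}\le1/2$. By dominated convergence, the sum of these bounds over $1\le t\le\alpha n$ tends to zero as $n\to\infty$.

In the same model, the numbers of cycles of lengths $\ell=2,4,\dots,g-2$ converge to independent Poisson variables with means $((d-1)(r-1))^{\ell/2}/\ell$ [14, Thm. 3 and Remark 1]. The probability that the graph is simple and has girth at least $g$ thus tends to a positive constant. For all large multiples $n$ of $r$, some graph has this property and also satisfies (5).
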